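# Values or Support in Lasso Fine-Tuning: The Exact Price of a Single Transfer Mode under External Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Trans-Lasso passes two kinds of information from a pretrained vector to the fine-tuning stage: its values, as an offset, and its support, as penalty weights. Okajima and Obuchi observed that the better of the two modes alone performs nearly as well as both together. We ask how much this shortcut can lose. For Gaussian designs in the proportional limit, with pretraining independent of the target sample, we determine the worst case exactly. It is governed by $\Gamma(\eta)=1/\psi(\psi^{-1}(\eta)/\eta)$, where $\eta$ is the density of the pretrained support and $\psi$ is the Donoho–Tanner threshold. The shortcut multiplies the critical sample size by at most $\Gamma(\eta)$. It multiplies the generalization error by at most $1/(1-(\Gamma(\eta)-1)\mathcal E)_+$, where $\mathcal E$ is the relative excess of the fully tuned error over the noise floor. Both bounds are sharp. When the target is pooled with one much larger source in the common and individual support model, we find exactly when the loss diverges at low noise on an interval of sample sizes. Finally, for independent pretraining with $\eta\le 1/2$, a modified shortcut with equally few hyperparameters satisfies the error bound with $\Gamma(1/2)\approx1.36$ in place of $\Gamma(\eta)$.

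## 1 Introduction

Sparse regression on a small dataset can often be improved by first fitting a model to related data. Trans-Lasso (Bastani, 2021; Li et al., 2022) estimates a sparse correction to the pretrained coefficients. Pretraining Lasso (Craig et al., 2024) also favors the variables that pretraining selected. Okajima and Obuchi (2025) combined these ideas into the *generalized Trans-Lasso*. For a target dataset $(y,A)$ and a source dataset $(y',A')$, it has two steps.

1. **Pretraining.** Compute
$$\hat x=\arg\min_x\ \tfrac12\|y-Ax\|_2^2+\tfrac12\|y'-A'x\|_2^2+\lambda_1\|x\|_1 .\tag{1}$$
2. **Fine-tuning.** Output $\kappa\hat x+x$, where $x$ minimizes
$$\tfrac12\|y-A(\kappa\hat x+x)\|_2^2+\sum_i\big(\lambda_2+\Delta\lambda\,\mathbb I[\hat x_i=0]\big)|x_i| .\tag{2}$$

The parameter $\kappa$ transfers values and $\Delta\lambda$ transfers the support. The second step can equally be applied to a vector $\hat x$ obtained without the target data, such as a published model.

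Tuning both parameters is expensive. Okajima and Obuchi recommend trying $\Delta\lambda=0$ and $\kappa=0$ separately and keeping the better result. In their numerical solutions of the replica equations, this costs less than 10% outside a narrow region of parameters. Such computations cannot show how large the cost may be for other signals, sources or noise levels.

In this work we determine the worst-case cost. Theorem 1 gives it exactly for Gaussian designs and pretraining independent of the target sample. Theorem 2 treats the pooled estimator (1) with a very large source. There the cost is unbounded in two of the three sparsity settings that Okajima and Obuchi examined. Theorem 3 modifies the recommendation so that, for independent pretraining, its guarantee no longer deteriorates as $\hat x$ becomes sparser. We do not treat pooling with a source comparable in size to the target.

### 1.1 Related Works

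The closest work is that of Okajima and Obuchi (2025), who introduced the strategies we compare. Wang et al. (2025) derived exact risks for several Lasso-based transfer estimators at given tuning parameters. Takada and Fujisawa (2023) compared the asymptotics of using an initial estimate as weights and as a center of shrinkage.

Prior supports and prior values are also well studied in compressed sensing (Vaswani and Lu, 2010; Mota et al., 2017). The blockwise threshold in (13) below is the optimal-weight threshold of Oymak et al. (2012). Banerjee et al. (2020) studied the gain from group-specific soft thresholds in sparse sequence models. We know of no earlier worst-case bound, over signals and noise levels, for the better of the two modes against their combination.

The reduction of the Lasso to scalar soft thresholding is due to Donoho et al. (2011) and Bayati and Montanari (2012). We need a version that is uniform over all penalties and stable under data-dependent perturbations of $\hat x$. We prove it with Gordon's inequality, following the approach of Stojnic (2013) and Thrampoulidis et al. (2014). No replica calculation is used.

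## 2 Problem Setup

The target data are $y=Ar+\xi$. The matrix $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $\xi\sim\mathcal N(0,\sigma^2I_M)$ is independent of it, with $\sigma>0$. On $\mathbb R^N$ we write $\langle v,w\rangle=v^\top w/N$ and $\|v\|_N^2=\langle v,v\rangle$. The generalization error, conditional on the training data, is
$$\frac MN\big(\sigma^2+\|\kappa\hat x+x-r\|_N^2\big).\tag{3}$$

Fix any $\bar\kappa\in[1,\infty)$. We compare three strategies, indexed by $\bullet\in\{\mathrm{both},\mathrm{val},\mathrm{sup}\}$. The last column is used in Definition 2.

| Strategy | Hyperparameters | Scalar parameters |
|---|---|---|
| both | $\kappa\in[0,\bar\kappa]$, $\lambda_2>0$, $\Delta\lambda\ge0$ | $\kappa\in[0,\bar\kappa]$, $0\le t_1\le t_0\le\infty$ |
| val | as for both, with $\Delta\lambda=0$ | as for both, with $t_1=t_0$ |
| sup | as for both, with $\kappa=0$ | as for both, with $\kappa=0$ |

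The *tuned error* $\hat\epsilon_\bullet(\hat x)$ is the infimum of (3) over the allowed hyperparameters and the minimizers of (2).

**High-dimensional setup.** We let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one in this limit.

**Definition 1 (External pretraining).** A *reference* is a sequence of pairs $(\tilde x,J)\in\mathbb R^N\times\{0,1\}^N$ such that:

- $(r,\tilde x,J)$ is independent of $(A,\xi)$;
- $\tilde x_i=0$ whenever $J_i=0$;
- the empirical law of $(r_i,\tilde x_i,J_i)$ converges in probability, in the 2-Wasserstein distance, to the law of a triple $(\mathsf r,\mathsf x,\mathsf j)$.

Its *density* is $\eta=\mathbb P(\mathsf j=1)$. A vector $\hat x$ is *$\delta$-close* to the reference if $\|\hat x-\tilde x\|_N\le\delta$ and $\mathbb I[\hat x_i\ne0]\ne J_i$ for at most $\delta N$ indices. Pretraining is *external* if $\hat x$ and its support indicator themselves form a reference.

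Neither sparsity of $r$ nor accuracy of $\hat x$ is assumed.

Let $\mathrm{st}(x,t)=\mathrm{sign}(x)(|x|-t)_+$, let $\mathsf z$ be an independent standard Gaussian, and put
$$\mathcal R(t,\mu)=\mathbb E\big(\mathrm{st}(\mu+\mathsf z,t)-\mu\big)^2,\qquad n(t)=\mathcal R(t,0).$$
Thus $\mathcal R(0,\mu)=1$ and $\mathcal R(\infty,\mu)=\mu^2$. Define
$$H(a,t)=a(1+t^2)+(1-a)n(t),\qquad \psi(a)=\inf_{t\ge0}H(a,t).$$
The function $\psi$ is a strictly concave increasing bijection of $[0,1]$. It is the minimax risk of soft thresholding at sparsity $a$, and also the Donoho–Tanner sampling threshold (Donoho and Tanner, 2009; Donoho et al., 2011). For $0<\eta<1$, set
$$a_\eta=\frac{\psi^{-1}(\eta)}{\eta}\in(0,1),\qquad \Gamma(\eta)=\frac1{\psi(a_\eta)}>1 .$$

## 3 Results of the Worst-Case Analysis

### 3.1 Overview of the argument

Fine-tuning behaves like soft thresholding of $r-\kappa\hat x$ in Gaussian noise, with threshold $t_1$ on the pretrained support and $t_0$ elsewhere. Consider the fully tuned risk on the pretrained support. If it is large, little is lost by leaving those coordinates unpenalized, and then the offset is unnecessary. If it is small, little is lost by using one threshold everywhere. The constant $\Gamma(\eta)$ is the loss at which these two cases meet.

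The main step is to show that the second loss is largest when each coordinate of $r-\kappa\hat x$ is either zero or far above the noise. This follows from a likelihood-ratio ordering of soft-threshold risks and a monotonicity property of $\psi$. All proofs are in the appendices.

### 3.2 Equation of State and Generalization Error

**Definition 2 (Equation of state).** For a reference and $t=(t_1,t_0)$, let
$$\rho(\kappa,t,\tau)=\mathbb E\,\mathcal R\big(t_{\mathsf j},(\mathsf r-\kappa\mathsf x)/\tau\big).$$
Let $\rho_\bullet(\tau)$ be its minimum over the scalar parameters of the strategy, and let $\tau_\bullet>0$ solve
$$\frac{\sigma^2}{\tau^2}+\rho_\bullet(\tau)=\alpha.\tag{4}$$
The *asymptotic error* and the *critical sample size* are
$$\epsilon_\bullet=\alpha^2\tau_\bullet^2,\qquad \alpha_\bullet=\lim_{\tau\downarrow0}\rho_\bullet(\tau).$$

Equation (4) has a unique solution, since $\rho_\bullet$ is continuous, nonincreasing and at most $\mathbb E\mathsf r^2/\tau^2$. As $\sigma\to0$, the error $\epsilon_\bullet$ is $O(\sigma^2)$ if $\alpha>\alpha_\bullet$ and stays away from zero if $\alpha<\alpha_\bullet$ (Lemma 6).

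**Proposition 1 (Tuned error).** *Fix a reference, a strategy and $\gamma>0$. There is $\delta>0$ such that, w.h.p., $|\hat\epsilon_\bullet(\hat x)-\epsilon_\bullet|\le\gamma$ simultaneously for all $\delta$-close vectors $\hat x$. The upper bound is achieved by deterministic hyperparameters.*

Write
$$\epsilon_{\rm one}=\min(\epsilon_{\rm val},\epsilon_{\rm sup}),\qquad \alpha_{\rm one}=\min(\alpha_{\rm val},\alpha_{\rm sup}),\qquad \mathcal E=\frac{\epsilon_{\rm both}}{\alpha\sigma^2}-1 .$$
The noise floor $\alpha\sigma^2$ is the error of the true vector $r$.

**Theorem 1 (The price of a single mode).** *Let $0<\eta<1$ and $\Gamma=\Gamma(\eta)$, and read $1/0$ as $\infty$.*

*(i) For every reference of density $\eta$ and all $\alpha,\sigma>0$,*
$$\alpha_{\rm one}\le\Gamma\,\alpha_{\rm both},\qquad \frac{\epsilon_{\rm one}}{\epsilon_{\rm both}}\le\frac1{\big(1-(\Gamma-1)\mathcal E\big)_+}.\tag{5}$$

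*(ii) There are a signal and an external pretraining of density $\eta$ with $\alpha_{\rm one}=\Gamma\alpha_{\rm both}>0$. For this example and every $\mathcal E_0>0$, there is an $\alpha$ such that, as $\sigma\to0$,*
$$\mathcal E\to\mathcal E_0,\qquad \frac{\epsilon_{\rm one}}{\epsilon_{\rm both}}\to\frac1{(1-(\Gamma-1)\mathcal E_0)_+}.$$

### 3.3 Interpretation of $\Gamma(\eta)$

The constant depends only on the fraction of features selected in pretraining, so it is known before any fine-tuning. The classical relation $\psi(a)\sim2a\log(1/a)$ (Donoho and Johnstone, 1994) gives
$$\Gamma(\eta)\sim\frac{\log(1/\eta)}{\log\log(1/\eta)}\qquad(\eta\to0).$$

| $\eta$ | $1/2$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| $\Gamma(\eta)$, approximately | 1.36 | 2.0 | 2.9 | 3.7 | 6.1 |

The shortcut is therefore safe when noise dominates the error. For $\eta=1/2$ and $\mathcal E\le1/4$, it loses at most 10% for every signal. Its worst-case loss diverges as $\mathcal E$ approaches $1/(\Gamma-1)$.

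In the extremal example, the pretrained support is exactly right, and the pretrained values are right except on a fraction $a_\eta$ of it. Support transfer must estimate all those values again. Value transfer must search all $N$ coordinates for the wrong ones. Together, the two modes search only within the support.

## 4 Comparison with Pooled Pretraining

We now use the first stage (1), so the target sample enters both stages. The source data are $y'=A'r'+\xi'$, with $M'$ rows and $M'/N\to\alpha'$. The entries of $(A',\xi')$ are independent of, and distributed like, those of $(A,\xi)$.

The signals follow the common and individual support model. There are three disjoint sets of densities $\pi_0>0$, $\pi_1\ge0$ and $\pi_2>0$, with sum less than one. On the first, $r=r'$. On the second only $r$ is nonzero, and on the third only $r'$ is nonzero. The values on these sets are i.i.d. standard Gaussians, independent of the designs and noises. All other entries vanish.

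Under *local tuning*, $\lambda_1\ge0$ minimizes the first-stage error $M\|\hat x-r\|_N^2+M'\|\hat x-r'\|_N^2$. Under *global tuning*, each strategy chooses $\lambda_1$ to minimize its own final error.

**Theorem 2 (Pooling with a large source).** *Under either tuning, the following statements hold.*

*(i) The tuned errors converge in probability to constants $\epsilon_\bullet$ as $N\to\infty$ and then $\alpha'\to\infty$. Under local tuning, they satisfy the error bound in (5) with $\eta=\psi(\pi_0+\pi_2)$.*

*(ii) Suppose that*
$$\pi_2<\pi_0\qquad\text{and}\qquad\frac{\pi_2}{\pi_0+\pi_2}>\frac{\pi_1}{1-\pi_0-\pi_2}.\tag{6}$$
*Then $\liminf_{\sigma\to0}\sigma^2\epsilon_{\rm one}/\epsilon_{\rm both}>0$ for all $\alpha$ in a nonempty open interval.*

*(iii) If (6) fails, then $\epsilon_{\rm one}/\epsilon_{\rm both}$ stays bounded as $\sigma\to0$, for every $\alpha$ with at most one exception.*

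The first inequality in (6) says that subtracting $r'$ makes the target sparser. The second says that the difference is denser on the source support than off it.

**Case with a large common support.** The settings $(\pi_0,\pi_1,\pi_2)=(0.10,0.09,0.09)$ and $(0.15,0.04,0.04)$ of Okajima and Obuchi both satisfy (6). Under local tuning, the formulas in Appendix C give intervals of approximately $(0.467,0.479)$ and $(0.277,0.283)$. These intervals are narrow and concern $\alpha'\to\infty$, so they are compatible with those authors' computations at $\alpha'\le0.9$.

**Case with a small common support.** Their third setting, $(0.05,0.14,0.14)$, violates (6). It is also the setting in which they found all methods comparable.

## 5 Hyperparameter Selection Strategy

The growth of $\Gamma(\eta)$ comes from using one threshold on two blocks of very different sizes. It can be removed without tuning $\Delta\lambda$, by giving both blocks the same total risk on pure noise.

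For $\eta\le1/2$ and $0<\nu\le1-\eta$, define thresholds by
$$\eta\,n(t_1(\nu))=\min(\nu,\eta),\qquad(1-\eta)\,n(t_0(\nu))=\nu.\tag{7}$$
The *balanced strategy* tunes $(\kappa,\nu)$ and uses these thresholds in the square-root form (Belloni et al., 2011) of fine-tuning:
$$\min_x\ \|y-A(\kappa\hat x+x)\|_2+\frac1{\sqrt N}\Big(t_1\sum_{\hat x_i\ne0}|x_i|+t_0\sum_{\hat x_i=0}|x_i|\Big).\tag{8}$$
A solution with nonzero residual also solves (2), with penalties proportional to $(t_1,t_0)$. Like the strategy $\Delta\lambda=0$, the balanced strategy has two hyperparameters.

**Theorem 3 (A price independent of the density).** *Assume external pretraining with $0<\eta\le1/2$. Put $\Gamma_*=\Gamma(1/2)$, and suppose $(\Gamma_*-1)\mathcal E<1$. For every $\gamma>0$, either the balanced strategy or the strategy $\kappa=0$ has deterministic hyperparameters whose error is, w.h.p., at most*
$$\frac{\epsilon_{\rm both}}{1-(\Gamma_*-1)\mathcal E}+\gamma .$$

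For example, take $\eta=0.01$ and $\mathcal E$ near $1$. The original shortcut can lose an arbitrarily large factor. The modified shortcut loses less than a factor of $1.6$.

## 6 Conclusion

For external pretraining and Gaussian designs, the worst-case cost of using one transfer mode is an explicit function of the pretrained density and the excess error. The cost is small when noise dominates and can be unbounded otherwise. The same divergence occurs under pooling with a large source. For external pretraining, balancing the two thresholds gives a guarantee that is uniform over densities up to $1/2$. Whether (5) holds when the target is a substantial part of the pretraining sample remains open.

## Appendix A: Scalar inequalities

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Put
$$k(t)=\mathbb E(|\mathsf z|-t)_+=2(\phi(t)-t\bar\Phi(t)).$$
Then $n'=-2k$ and $n=2\bar\Phi-tk$. For $a\in(0,1]$, the function $H(a,\cdot)$ is strictly convex. Its minimizer $t=t^*(a)$ satisfies
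$$a=\frac{k(t)}{t+k(t)},\qquad \psi(a)=\frac{2\phi(t)}{t+k(t)}=a+2(1-a)\bar\Phi(t).\tag{9}$$
In particular, $t^*$ is strictly decreasing. We set $t^*(0)=\infty$, $H(0,\infty)=0$, and $H(a,\infty)=\infty$ for $a>0$.

Let $\Pi_t(x)=\mathbb P(|x+\mathsf z|\le t)$. Differentiation in $\mu$ gives the classical decomposition
$$\mathcal R(t,\mu)=n(t)+B(t,\mu),\qquad B(t,\mu)=\int_0^{|\mu|}2x\,\Pi_t(x)\,dx.$$
The term $B(t,\mu)$ is nondecreasing in $t$ and in $|\mu|$. Hence
$$\mathcal R(t,\mu)\le\mathcal R(t',\mu)+n(t)-n(t')\qquad(t\le t'\le\infty).\tag{10}$$
Its limit as $|\mu|\to\infty$ is $B(t)=1+t^2-n(t)$, which is strictly increasing, and $H(a,t)=n(t)+aB(t)$. Thus $\psi'(a)=B(t^*(a))$, which shows that $\psi$ is strictly increasing and strictly concave.

**Lemma 1.** *(a) For each $\mu$, the ratio $B(t,\mu)/B(t)$ is nonincreasing in $t\in(0,\infty)$.*

*(b) For each $\vartheta\in(0,1)$, the ratio $\psi(\vartheta a)/\psi(a)$ is nondecreasing in $a\in(0,1)$.*

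*Proof.* (a) For $t<t'$,
$$\frac{\Pi_t(x)}{\Pi_{t'}(x)}=\frac{\int_0^t\phi(v)\cosh(xv)\,dv}{\int_0^{t'}\phi(v)\cosh(xv)\,dv}.$$
This is nonincreasing in $x\ge0$, because $\cosh(x'v)/\cosh(xv)$ increases in $v\ge0$ when $x'>x$. The probability density $2x\Pi_t(x)/B(t)$ on $(0,\infty)$ therefore increases with $t$ in likelihood-ratio order. Its distribution function at $|\mu|$ is $B(t,\mu)/B(t)$, which proves the claim.

(b) It suffices to show that $a\psi'(a)/\psi(a)=1-n(t^*(a))/\psi(a)$ is nonincreasing in $a$. By (9), this holds if
$$\frac n\psi=(t+k(t))\int_0^\infty x^2e^{-tx-x^2/2}\,dx$$
is nonincreasing in $t$. Its logarithmic derivative is
$$\frac{1-2\bar\Phi(t)}{t+k(t)}-\mu_t,$$
where $\mu_t$ is the mean of a variable $X>0$ with density proportional to the integrand.

We have $t+k(t)\ge\max(t,\sqrt{2/\pi})$ and $1-2\bar\Phi(t)\le\min(1,t\sqrt{2/\pi})$. So the first term is at most $\min(t,1/t)$. Integration by parts gives $2\mathbb E[1/X]=t+\mu_t$, and Jensen's inequality then gives $\mu_t(t+\mu_t)\ge2$. Hence $\mu_t\ge\min(1,1/t)$, and the derivative is nonpositive. ∎

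The next lemma bounds the cost of sharing a threshold with additional coordinates.

**Lemma 2.** *Let $\vartheta\in(0,1)$ and $0\le t_-\le t_+\le\infty$. Let $D$ be square integrable, with $u:=\mathbb E\mathcal R(t_-,D)<1/\Gamma(\vartheta)$. Then some $t\in[t_-,t_+]$ satisfies*
$$Q(t):=\mathbb E\mathcal R(t,D)+\frac{1-\vartheta}{\vartheta}\big(n(t)-n(t_+)\big)\le\Gamma(\vartheta)\,u .$$

*Proof.* If $t_-=\infty$ or $D=0$ almost surely, take $t=t_+$. Otherwise $0<t_-<\infty$, since $u<1$. Define
$$a=\mathbb EB(t_-,D)/B(t_-)\in(0,1).$$
Then $u=H(a,t_-)\ge\psi(a)$, so $a<a_\vartheta$. Lemma 1(b) and $\psi(\vartheta a_\vartheta)=\vartheta$ give
$$\psi(\vartheta a)/\vartheta\le\Gamma(\vartheta)\psi(a)\le\Gamma(\vartheta)u.\tag{11}$$
By Lemma 1(a), for finite $t\ge t_-$,
$$\mathbb E\mathcal R(t,D)\le H(a,t),\qquad Q(t)\le H(\vartheta a,t)/\vartheta .$$
Let $t^\circ=t^*(\vartheta a)$. There are three cases.

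If $t^\circ\in[t_-,t_+]$, take $t=t^\circ$ and apply (11).

If $t^\circ<t_-$, take $t=t_-$. The ratio $H(\vartheta a,t)/H(a,t)$ decreases in $t$, because $n/B$ does. Therefore
$$Q(t_-)\le u\,\frac{H(\vartheta a,t^\circ)}{\vartheta H(a,t^\circ)}\le u\,\frac{\psi(\vartheta a)}{\vartheta\psi(a)}\le\Gamma(\vartheta)u .$$

If $t^\circ>t_+$, take $t=t_+$. Convexity gives $Q(t_+)\le H(a,t_+)\le\max\{u,H(a,t^\circ)\}$. Also $H(a,t^\circ)\le H(\vartheta a,t^\circ)/\vartheta=\psi(\vartheta a)/\vartheta$, so (11) applies again. ∎

Let $\rho_{\rm bal}(\tau)$ be the minimum of $\rho(\kappa,t(\nu),\tau)$ over $\kappa\in[0,\bar\kappa]$ and $\nu\in[0,1-\eta]$, with $t(\nu)$ as in (7).

**Lemma 3.** *For every reference with $0<\eta<1$ and every $\tau>0$,*
$$\min(\rho_{\rm val},\rho_{\rm sup})\le\Gamma(\eta)\rho_{\rm both}.$$
*If $\eta\le1/2$, then also $\min(\rho_{\rm bal},\rho_{\rm sup})\le\Gamma_*\rho_{\rm both}$.*

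*Proof.* Let $(\kappa,t_1,t_0)$ attain $\rho=\rho_{\rm both}(\tau)$. Let $D_j$ have the law of $(\mathsf r-\kappa\mathsf x)/\tau$ given $\mathsf j=j$. Put $w_1=\eta$, $w_0=1-\eta$ and $u_j=\mathbb E\mathcal R(t_j,D_j)$, so that $\rho=w_1u_1+w_0u_0$.

The law of $D_0$ does not depend on $\kappa$. Using offset zero and thresholds $(0,t_0)$ therefore gives
$$\rho_{\rm sup}\le w_1+w_0u_0.\tag{12}$$

If $u_1\ge1/\Gamma(\eta)$, the first claim follows from (12). Otherwise apply Lemma 2 to $D_1$, with $\vartheta=\eta$ and $[t_-,t_+]=[t_1,t_0]$. By (10), the resulting common threshold has risk at most $w_1Q(t)+w_0u_0\le\Gamma(\eta)\rho$.

For the second claim, (12) lets us assume $u_1<1/\Gamma_*$. Put $\nu_j=w_jn(t_j)$, and label the blocks $j,j'$ so that $\nu_j\ge\nu_{j'}$.

Suppose $u_j<1/\Gamma_*$. Apply Lemma 2 to $D_j$, with $\vartheta=1/2$, $t_-=t_j$, and $t_+$ defined by $w_jn(t_+)=\nu_{j'}$. For the resulting $t$, take $\nu=w_jn(t)\in[\nu_{j'},\nu_j]$. Then $t_j(\nu)=t$ and $t_{j'}(\nu)\le t_{j'}$. By (10), the contribution of block $j'$ increases by at most $\nu-\nu_{j'}=w_j(n(t)-n(t_+))$. The total risk is at most $w_jQ(t)+w_{j'}u_{j'}\le\Gamma_*\rho$.

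In the remaining case, $j=0$ and $u_0\ge1/\Gamma_*$. Take $\nu=\nu_0$, which keeps $t_0$ and does not raise $t_1$. By (10) and $n(t_1)\ge n(t_0)$, the risk increases by at most
$$\min\{(1-\eta)n(t_0),\eta\}-\eta\,n(t_0)\le\frac{\eta(1-2\eta)}{1-\eta}\le\frac{1-\eta}4\le\frac{\Gamma_*\rho}4 .$$
This is at most $(\Gamma_*-1)\rho$ provided $\Gamma_*\ge4/3$. To check that, evaluate (9) at $t=0.87$ and $t=0.555$. To three decimals, $(a,\psi(a))$ equals $(0.196,0.505)$ and $(0.395,0.745)$. Thus $a_{1/2}<0.394$ and $\psi(a_{1/2})<3/4$. ∎

## Appendix B: Detailed derivation of the tuned error

We prove Proposition 1. By passing to almost surely convergent subsequences and conditioning, we may treat $(r,\tilde x,J)$ as deterministic. Throughout, $\|A\|_{\rm op}\le C$ w.h.p.

Write $d=r-\kappa\tilde x$, and let $g\sim\mathcal N(0,I_N)$. For an error vector $h$, define
$$\mathrm{res}(h)=\frac{\|\xi-Ah\|_2}{\sqrt N},\qquad\Lambda(h)=\sqrt{\alpha(\sigma^2+\|h\|_N^2)}-\langle g,h\rangle .$$

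We use the uniform law of large numbers
$$\|\mathrm{st}(d+\tau g,\tau t_J)-d\|_N^2\to\tau^2\rho(\kappa,t,\tau)\quad\text{in probability}.\tag{U}$$
It holds uniformly over $\kappa\in[0,\bar\kappa]$, $t\in[0,\infty]^2$, and $\tau$ in compact subsets of $(0,\infty)$. Indeed, the empirical law of $(r_i,\tilde x_i,J_i,g_i)$ converges in the 2-Wasserstein distance. For each value of $J_i$, the summands are squares of uniformly Lipschitz functions that vanish at the origin.

Gordon's inequality takes the following form (Thrampoulidis et al., 2014, Theorem II.1(i)). Let $G,g',g''$ have independent standard Gaussian entries, let $w,u$ range over compact sets, and let $F$ be continuous. Then, for every $c$,
$$\mathbb P\Big(\min_w\max_u\,[u^\top Gw+F(w,u)]<c\Big)\le2\,\mathbb P\Big(\min_w\max_u\,[\|w\|_2\,u^\top g'+\|u\|_2\,w^\top g''+F(w,u)]\le c\Big).$$

**Lemma 4.** *Let $K\subset\{\|h\|_N\le C\}$ be deterministic, nonempty and compact, and let $P$ be deterministic and continuous. Then*
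$$\min_K(\mathrm{res}+P)\ge\mathbb E\min_K(\Lambda+P)-o_{\mathbb P}(1),$$
$$\max_{\|u\|_2=1}\min_{h\in K}\frac{u^\top(\xi-Ah)}{\sqrt N}\le\mathbb E\min_K\Lambda+o_{\mathbb P}(1).$$
*The minima on the right concentrate around their expectations.*

*Proof.* Put $G=[-\sqrt NA,\ \xi/\sigma]$ and $w=(h,\sigma\sqrt N)$, so that $u^\top(\xi-Ah)/\sqrt N=u^\top Gw/N$. The comparison process, maximized over unit vectors $u$, equals $\Lambda(h)+o_{\mathbb P}(1)$ uniformly on $K$. The minima are $C/\sqrt N$-Lipschitz in $g$, so they concentrate. Gordon's inequality now gives the first bound. For the second, apply it to the negated process with $u$ as the minimizing variable, and use $\max\min\le\min\max$ for the comparison process. ∎

### B.1 Upper bound

**Lemma 5.** *Let $t_1,t_0\in[0,\infty)$ and suppose $\sigma^2/\bar\tau^2+\rho(\kappa,t,\bar\tau)<\alpha$. Consider either*

*(a) problem (8), or*

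*(b) problem (2), with penalty $\lambda t_1$ on the support of $\hat x$ and $\lambda t_0$ off it, for a suitable constant $\lambda>0$.*

*For every $\gamma>0$ there is $\delta>0$ such that, w.h.p., for all $\delta$-close $\hat x$, every minimizer has error at most $\alpha^2\bar\tau^2+\gamma$.*

*Proof.* **Calibration.** Put $Y=\mu+\mathsf z$, $E=\mathrm{st}(Y,t)-\mu$ and $V=\mathsf z-E$, for a scalar threshold $t$. Stein's identity gives $\mathbb E[E\mathsf z]=\mathbb P(|Y|>t)$. Also
$$t\,\partial_t\mathcal R=-2\mathbb E[EV;|Y|>t],\qquad-\mathbb E[EV;|Y|\le t]=\mu\,\mathbb E[Y;|Y|\le t]\ge0 .$$
Since $\mathcal R=\mathbb E[E\mathsf z]-\mathbb E[EV]$, we obtain $t\,\partial_t\mathcal R\le2(\mathcal R-\mathbb P(|Y|>t))$. Averaging gives
$$c\,\partial_c\rho(\kappa,ct,\tau)\le2\big(\rho(\kappa,ct,\tau)-\mathrm{df}(c,\tau)\big),$$
where $\mathrm{df}(c,\tau)=\mathbb P(|(\mathsf r-\kappa\mathsf x)/\tau+\mathsf z|>ct_{\mathsf j})$.

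In case (a), set $\bar\alpha=\alpha$. In case (b), choose $\bar\alpha$ strictly between $\rho(\kappa,t,\bar\tau)$ and $\alpha$. As $c\to\infty$, the continuous function $\mathrm{df}$ decreases to $\mathbb P(t_{\mathsf j}=0)\le\rho(\kappa,t,\bar\tau)<\bar\alpha$. The decrease is strict unless $t_{\mathsf j}=0$ almost surely. Hence
$$c(\tau)=\min\{c\ge1:\mathrm{df}(c,\tau)\le\bar\alpha\}$$
is well defined and continuous.

For $1\le c<c(\bar\tau)$, the derivative $\partial_c\rho(\kappa,ct,\bar\tau)$ is negative as long as $\rho<\bar\alpha$. So $\rho(\kappa,c(\bar\tau)t,\bar\tau)\le\rho(\kappa,t,\bar\tau)$. The intermediate value theorem now gives $\tau<\bar\tau$ such that, with $c=c(\tau)$,
$$\sigma^2/\tau^2+\rho(\kappa,ct,\tau)=\alpha .$$

Put $m=\alpha\tau^2-\sigma^2$, $\Lambda_*=\tau(\alpha-\mathrm{df}(c,\tau))\ge0$ and $P(h)=N^{-1}\sum_ict_{J_i}|d_i+h_i|$. In case (a), let $L(v)=v$ and $\beta=1/c$, and note that $\Lambda_*=0$ if $c>1$. In case (b), let $L(v)=v^2/2$, $\beta=\Lambda_*>0$ and $\lambda=c\Lambda_*$.

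In both cases, the objective at the reference is a positive multiple of $F=L(\mathrm{res})+\beta P$. Moreover,
$$L(v)\ge L(\Lambda_*)+\beta(v-\Lambda_*)\qquad(v\ge0).$$

**Localization.** Let $h_*=\mathrm{st}(d+\tau g,\tau ct_J)-d$. The law of large numbers and Stein's identity give
$$\|h_*\|_N^2\to m,\qquad\Lambda(h_*)\to\Lambda_*,\qquad P(h_*)\to P_*$$
for a constant $P_*$. The vector $h_*$ minimizes $\|h\|_N^2/(2\tau)-\langle g,h\rangle+P(h)$, and $\nabla\Lambda(h_*)=h_*/\tau-g+o_{\mathbb P}(1)$. Thus $\Lambda+P$ has a subgradient of norm $o_{\mathbb P}(1)$ at $h_*$. Since $\sigma>0$, the function $\Lambda$ is strongly convex on bounded sets, uniformly in $N$.

Fix $\gamma_1>0$, and let $\mathcal S$ be the sphere $\|h\|_N=\sqrt m+\gamma_1$. Strong convexity and Lemma 4 give $c_1>0$ such that, w.h.p., $\min_{\mathcal S}(\mathrm{res}+P)\ge\Lambda_*+P_*+c_1$. Consequently,
$$\min_{\mathcal S}F\ge L(\Lambda_*)+\beta P_*+\beta c_1 .$$

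For $\gamma_2>0$, the compact convex set
$$K=\{h:\|h\|_N\le\sqrt m+\gamma_1/2,\ P(h)\le P_*+\gamma_2\}$$
contains $h_*$ w.h.p. By the minimax theorem, $\min_K\mathrm{res}$ is the positive part of the max-min in Lemma 4. So it is at most $\Lambda_*+\gamma_2$ w.h.p. For small $\gamma_2$, it follows that $\min_KF\le\min_{\mathcal S}F-\beta c_1/2$.

Replacing the reference by a $\delta$-close $\hat x$ leaves $\mathrm{res}(h)$ unchanged. It changes $P$ by $O(\sqrt\delta)$ uniformly on the ball bounded by $\mathcal S$. For small $\delta$ a positive gap remains, and convexity places every minimizer inside $\mathcal S$. Since $\alpha(\sigma^2+m)<\alpha^2\bar\tau^2$, taking $\gamma_1$ small proves the lemma. ∎

For the upper bound in Proposition 1, take parameters attaining $\rho_\bullet(\tau_\bullet)$ and any $\bar\tau>\tau_\bullet$. The strict inequality in Lemma 5 holds. It persists when the thresholds are perturbed, within the strategy, to be positive and finite. Apply Lemma 5(b) with $\bar\tau$ close to $\tau_\bullet$.

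### B.2 Lower bound

Put $m_*=\alpha\tau_\bullet^2-\sigma^2=\tau_\bullet^2\rho_\bullet(\tau_\bullet)$. If $m_*=0$, there is nothing to prove. Otherwise fix $0<m_1<m_0<m_*$. We show that no fine-tuning solution has $\|h\|_N^2\le m_1$.

Write $\ell(x)=\|x\|_1/N$. For $q_1,q_2>0$, let
$$\mathcal C(q)=\{x:\ell(x)\le q_1,\ \ell(x_{\{J=0\}})\le q_2\}.$$
For the strategy val, omit the second constraint here and below. By Lagrange duality, projection onto $\mathcal C(q)$ is soft thresholding with thresholds allowed by the strategy.

**Step 1: improvement in the comparison problem.** We claim that there are constants $c,W>0$ with the following property. W.h.p., for all allowed $\kappa$, all $q$, and all $x\in\mathcal C(q)$ with $\|x-d\|_N^2\le m_0$, some $x'\in\mathcal C(q)$ satisfies
$$\|x'\|_\infty\le W,\qquad\Lambda(x'-d)\le\Lambda(x-d)-c .$$

Put $h=x-d$ and $\tau^2=(\sigma^2+\|h\|_N^2)/\alpha\in[\sigma^2/\alpha,\tau_\bullet^2]$. Let $x^\circ=d+h^\circ$ be the projection of $d+\tau g$ onto $\mathcal C(q)$. By (U) and monotonicity of $\rho_\bullet$,
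$$\|h^\circ\|_N^2\ge\tau^2\rho_\bullet(\tau_\bullet)-o_{\mathbb P}(1)=\|h\|_N^2+\frac{\sigma^2(m_*-\|h\|_N^2)}{\sigma^2+m_*}-o_{\mathbb P}(1).$$
So $\|h^\circ-h\|_N$ is bounded below by a positive constant.

The quadratic function
$$v\mapsto\frac{\sigma^2+\|v\|_N^2}{2\tau}+\frac{\alpha\tau}2-\langle g,v\rangle$$
majorizes $\Lambda$ and equals it at $h$. Its minimizer over $\mathcal C(q)-d$ is $h^\circ$. Therefore
$$\Lambda(h^\circ)\le\Lambda(h)-\|h^\circ-h\|_N^2/(2\tau).$$

Obtain $x'$ by clipping $x^\circ$ at $\pm W$, which preserves membership in $\mathcal C(q)$. Since $|x_i^\circ|\le|r_i|+\bar\kappa|\tilde x_i|+\tau_\bullet|g_i|$, the change in $\|\cdot\|_N$ is uniformly small for large $W$. The function $\Lambda$ is $(\sqrt\alpha+\|g\|_N)$-Lipschitz, so the claim follows.

**Step 2: transfer to the design matrix.** Fix a finite grid of mesh $\gamma_1$ for $\kappa$ and for $q$ in a sufficiently large bounded range. By Step 1 and Lemma 4, the following holds w.h.p. at every grid point. For each unit vector $u$ and each $x\in\mathcal C(q)$ with $\|x-d\|_N^2\le m_0$, some $x'\in\mathcal C(q)$ with $\|x'\|_\infty\le W$ satisfies
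$$\frac{u^\top(\xi-A(x'-d))}{\sqrt N}\le\mathrm{res}(x-d)-\frac c2.\tag{I}$$

**Step 3: contradiction with optimality.** Suppose that $x$ solves (2) for a $\delta$-close $\hat x$, an offset $\hat\kappa$ and any allowed penalties. Put $\hat d=r-\hat\kappa\hat x$, and suppose $\|x-\hat d\|_N^2\le m_1$. Then $\ell(x)\le\|x\|_N\le C$.

Round $\hat\kappa$ to the grid, and round $(\ell(x),\ell(x_{\{J=0\}}))$ up to a grid point $q$. We have $\|d-\hat d\|_N\le C(\gamma_1+\delta)$, so $\|x-d\|_N^2\le m_0$ for small $\gamma_1,\delta$.

Let $\zeta=\xi-A(x-\hat d)$ and $u=\zeta/\|\zeta\|_2$. If $\zeta=0$, optimality and $\lambda_2>0$ force $x=0$, and we take any unit vector $u$. Let $x'$ be given by (I). With $\iota=\gamma_1+C\sqrt\delta+W\delta$,
$$\ell(x')\le\ell(x)+\iota,\qquad\ell(x'_{\{\hat x=0\}})\le\ell(x_{\{\hat x=0\}})+\iota .$$

Shrink the coordinates of $x'$ toward zero to obtain $x''$ satisfying both inequalities without $\iota$. This can be done with $\ell(x''-x')\le2\iota$, and hence $\|x''-x'\|_N^2\le2W\iota$.

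The penalty in (2) is no larger at $x''$ than at $x$, and $A^\top\zeta$ is a subgradient of it at $x$. Thus $u^\top A(x''-x)\le0$. This also holds when $\zeta=0$, since then $x''=x=0$. Using (I),
$$\mathrm{res}(x-\hat d)\le\frac{u^\top(\xi-A(x''-\hat d))}{\sqrt N}\le\mathrm{res}(x-\hat d)-\frac c2+C\big(\sqrt{W\iota}+\gamma_1+\delta\big).$$
The constants $c$ and $W$ do not depend on $\gamma_1$ or $\delta$. Taking $\gamma_1$ and $\delta$ small gives a contradiction, which proves Proposition 1. ∎

## Appendix C: Proofs of the theorems

For $0<\eta<1$, put $a(\kappa)=\mathbb P(\mathsf r\ne\kappa\mathsf x\mid\mathsf j=1)$ and $b=\mathbb P(\mathsf r\ne0\mid\mathsf j=0)$. Define the strictly increasing function
$$\Psi(a)=\begin{cases}\eta\psi(a)+(1-\eta)\psi(b),&a\ge b,\\ \psi(\eta a+(1-\eta)b),&a\le b.\end{cases}\tag{13}$$

**Lemma 6.** *With $a_{\min}=\min_{\kappa\in[0,\bar\kappa]}a(\kappa)$,*
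$$\alpha_{\rm both}=\Psi(a_{\min}),\qquad\alpha_{\rm sup}=\Psi(a(0)),\qquad\alpha_{\rm val}=\psi(\eta a_{\min}+(1-\eta)b).$$
*As $\sigma\to0$, we have $\alpha\sigma^2/\epsilon_\bullet\to(1-\alpha_\bullet/\alpha)_+$. If $\alpha<\alpha_\bullet$, then $\epsilon_\bullet$ stays bounded away from zero.*

*Proof.* As $\tau\downarrow0$, the function $\rho(\kappa,t,\tau)$ increases to
$$\eta H(a(\kappa),t_1)+(1-\eta)H(b,t_0).\tag{14}$$
For an increasing family of continuous functions on a compact set, the minima converge to the minimum of the limit. The unconstrained minimizer of (14) in $t$ is $(t^*(a(\kappa)),t^*(b))$. It satisfies $t_1\le t_0$ when $a(\kappa)\ge b$. Otherwise convexity puts the constrained minimum on the diagonal. This gives the three formulas.

By (4),
$$\frac{\alpha\sigma^2}{\epsilon_\bullet}=\frac{\sigma^2}{\alpha\tau_\bullet^2}=1-\frac{\rho_\bullet(\tau_\bullet)}\alpha.\tag{15}$$
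As $\sigma\downarrow0$, $\tau_\bullet$ decreases to a limit. If that limit is zero, (15) tends to $1-\alpha_\bullet/\alpha$, which must be nonnegative. If it is positive, (15) tends to zero and $\alpha\le\alpha_\bullet$. Both remaining claims follow. ∎

**Proof of Theorem 1.** Letting $\tau\downarrow0$ in Lemma 3 gives the first bound in (5).

For the second, put $\rho=\rho_{\rm both}(\tau_{\rm both})$, so that $\mathcal E=\rho/(\alpha-\rho)$. Lemma 3 gives a single-mode strategy with $\rho_\bullet(\tau_{\rm both})\le\Gamma\rho$. Since $\tau_\bullet\ge\tau_{\rm both}$, also $\rho_\bullet(\tau_\bullet)\le\Gamma\rho$. By (15),
$$\frac{\epsilon_\bullet}{\epsilon_{\rm both}}\le\frac{\alpha-\rho}{(\alpha-\Gamma\rho)_+}=\frac1{(1-(\Gamma-1)\mathcal E)_+}.$$

For (ii), take i.i.d. coordinates with $\mathsf j\sim\mathrm{Bernoulli}(\eta)$, $\mathsf x=\mathsf j$ and $\mathsf r=\mathsf j(1+\mathsf w)$. Here $\mathsf w$ is independent of $\mathsf j$. It is standard Gaussian with probability $a_\eta$ and zero otherwise.

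Then $b=0$, $a(1)=a_\eta$, and $a(\kappa)=1$ for $\kappa\ne1$. Lemma 6 gives
$$\alpha_{\rm both}=\eta/\Gamma,\qquad\alpha_{\rm sup}=\alpha_{\rm val}=\eta .$$
Choose $\alpha=(\eta/\Gamma)(1+1/\mathcal E_0)$. The limits in Lemma 6 are then $1/(1+\mathcal E_0)$ for the two modes together, and $(1-(\Gamma-1)\mathcal E_0)_+/(1+\mathcal E_0)$ for each single mode. ∎

**Proof of Theorem 2.** Fix $\alpha$ and $\sigma$. Put $s=\sigma/\sqrt{\alpha'}$, $\theta=\lambda_1/\alpha'$ and $\eta_0=\pi_0+\pi_2$. The estimates below hold w.h.p. for each sufficiently small fixed $s$, simultaneously for all $\theta\ge0$. Their constants do not depend on $s$ or $\theta$.

**Step 1: the first stage is close to a reference.** The vector $z=\sqrt NA'^\top\xi'/\|\xi'\|_2$ is standard Gaussian and independent of $(r,r',A,\xi)$. Optimality in (1) reads $\hat x=\mathrm{st}(r'+sz+e,\theta)$, where
$$e=\Big(\frac{A'^\top A'}{\alpha'}-I\Big)(r'-\hat x)+\frac{A^\top(y-A\hat x)}{\alpha'}+o_{\mathbb P}(1)\,z .$$
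Standard bounds on Gaussian singular values give $\|A'^\top A'/\alpha'-I\|_{\rm op}\le Cs$. Hence $\|e\|_N\le Cs(\|\hat x-r'\|_N+s)$.

Put $x^\theta=\mathrm{st}(r'+sz,\theta)$. Soft thresholding is nonexpansive, so for small $s$,
$$\|\hat x-x^\theta\|_N\le\|e\|_N\le Cs\big(\|x^\theta-r'\|_N+s\big)\le C's\big(s+\min(\theta,1)\big).\tag{16}$$

The supports of $\hat x$ and $x^\theta$ can differ at $i$ only if
$$|e_i|>\sqrt s\,(s+\theta)\qquad\text{or}\qquad\big||r'_i+sz_i|-\theta\big|\le\sqrt s\,(s+\theta).$$
The first event has frequency at most $Cs$, by (16). For the second, $r'_i+sz_i$ is a centered Gaussian with variance at least $s^2$. Its density on the indicated set is at most $C/(s+\theta)$. By the Glivenko–Cantelli theorem, the frequency is at most $C\sqrt s$, uniformly in $\theta$.

For $\omega=(\theta,t)\in[0,\infty]^2$, define a reference by
$$\tilde x=\mathrm{st}(r',\theta),\qquad J_i=\begin{cases}\mathbb I[|r'_i|>\theta],&r'_i\ne0,\\ \mathbb I[|z_i|>t],&r'_i=0.\end{cases}$$
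At $\omega=(\theta,\theta/s)$, we have $\|x^\theta-\tilde x\|_N\le s\|z\|_N$. The support indicator of $x^\theta$ differs from $J$ only where $r'_i\ne0$ and $\big||r'_i|-\theta\big|\le s|z_i|$. Splitting according to whether $|z_i|>s^{-1/2}$ bounds this frequency by $C\sqrt s$. So $\hat x$ is $C\sqrt s$-close to the reference $(\theta,\theta/s)$.

By the uniform law of large numbers, the two distances in Definition 1 between references $\omega$ and $\omega'$ converge uniformly. Their limits are continuous in $(\omega,\omega')$ and vanish when $\omega=\omega'$.

**Step 2: local tuning.** Local tuning minimizes $\|\hat x-\bar r\|_N$, where $\bar r=(Mr+M'r')/(M+M')$. Since $\|\bar r-r'\|_N\le Cs^2$, (16) gives
$$\|\hat x-\bar r\|_N=(1+O(s))\|x^\theta-r'\|_N+O(s^2).$$
With $t=\theta/s$, the quantity $\|x^\theta-r'\|_N^2/s^2$ converges uniformly in $t$ to
$$\eta_0\,\mathbb E\mathcal R(t,\mathsf w/s)+(1-\eta_0)n(t),\qquad\mathsf w\sim\mathcal N(0,1).$$
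As $s\downarrow0$, this increases to $H(\eta_0,t)$, whose unique minimizer is $t^*(\eta_0)$. By compactness of $[0,\infty]$, the selected $t$ tends to $t^*(\eta_0)$.

Proposition 1 therefore applies with the reference $(0,t^*(\eta_0))$. By (9), its density is $\psi(\eta_0)$. Together with Theorem 1, this proves (i) for local tuning.

**Step 3: global tuning.** As $s\downarrow0$, the curve $\{(\theta,\theta/s):\theta\ge0\}$ converges in the compact square $[0,\infty]^2$, in the Hausdorff sense, to
$$\Omega=\{(0,t):0\le t\le\infty\}\cup\{(\theta,\infty):0\le\theta\le\infty\}.$$
Cover $\Omega$ by finitely many neighborhoods on which Proposition 1 applies. Step 1 then shows that the globally tuned error tends to $\min_{\omega\in\Omega}\epsilon_\bullet(\omega)$, which completes (i).

This limit is given by (4), with $\rho_\bullet$ also minimized over $\omega$. The proof of Lemma 6 applies with this additional compact parameter. So its low-noise conclusions hold with critical sample size $\min_\Omega\alpha_\bullet(\omega)$. We claim that $\omega=(0,\infty)$ attains this minimum for each strategy.

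Put $b=\pi_1/(1-\eta_0)$. Let $a^0(\kappa)$ equal $\pi_0/\eta_0$ at $\kappa=0$, $\pi_2/\eta_0$ at $\kappa=1$, and $1$ otherwise. At $\omega=(0,t)$, with $f=2\bar\Phi(t)$, the limiting risk (14) is
$$\eta_0H(a^0(\kappa),t_1)+(1-\eta_0)\big[fH(b,t_1)+(1-f)H(b,t_0)\big].$$
At $\omega=(\theta,\infty)$ with $\theta>0$, every positive $\kappa$ makes $\mathsf r-\kappa\mathsf x$ almost surely nonzero on $\{\mathsf j=1\}$. So, with $f'=2\bar\Phi(\theta)$, the limiting risk is at least
$$\eta_0\big[f'H(a^0(0),t_1)+(1-f')H(a^0(0),t_0)\big]+(1-\eta_0)H(b,t_0).$$
By convexity of $H$ in $t$, each bracket is at least the value of $H$ at the averaged threshold. The resulting parameters are allowed by the same strategy at $\omega=(0,\infty)$. This proves the claim.

**Step 4: comparison of critical sample sizes.** Under either tuning, the critical sample sizes are thus those of a reference $(0,t)$ with $f=2\bar\Phi(t)\in[0,1)$. For this reference,
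$$\eta=\eta_0+f(1-\eta_0),\qquad a(0)=\frac{\pi_0+f\pi_1}\eta,\qquad a(1)=\frac{\pi_2+f\pi_1}\eta,\qquad b=\frac{\pi_1}{1-\eta_0},$$
and $a_{\min}=\min(a(0),a(1))$.

By Lemma 6, $\alpha_{\rm both}<\alpha_{\rm sup}$ exactly when $\pi_2<\pi_0$. In that case, strict concavity of $\psi$ shows that $\alpha_{\rm both}<\alpha_{\rm val}$ exactly when $a(1)>b$. The number $a(1)$ is a weighted average of $\pi_2/\eta_0$ and $b$, with positive weight on the former. So $a(1)>b$ is equivalent to $\pi_2/\eta_0>b$. Hence $\alpha_{\rm both}<\alpha_{\rm one}$ if and only if (6) holds.

For $\alpha_{\rm both}<\alpha<\alpha_{\rm one}$, Lemma 6 gives $\epsilon_{\rm both}=O(\sigma^2)$, while $\epsilon_{\rm one}$ stays away from zero. This proves (ii).

If (6) fails, the two critical sample sizes coincide. Above their common value, the error ratio tends to one. Below it, $\epsilon_{\rm both}$ stays away from zero and $\epsilon_{\rm one}\le\alpha(\sigma^2+\mathbb E\mathsf r^2)$. This proves (iii). ∎

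**Proof of Theorem 3.** Put $\rho=\rho_{\rm both}(\tau_{\rm both})$. The hypothesis says that $\Gamma_*\rho<\alpha$. Define $\tau_0\ge\tau_{\rm both}$ by $\sigma^2/\tau_0^2=\alpha-\Gamma_*\rho$.

Lemma 3 provides parameters of the balanced strategy or the strategy sup whose risk at $\tau_{\rm both}$ is at most $\Gamma_*\rho$. For any $\bar\tau>\tau_0$, they satisfy the strict inequality in Lemma 5. That inequality persists after a small perturbation making $\nu$ positive in the balanced case, or the thresholds positive and finite in the other case.

Apply Lemma 5(a) or 5(b), respectively, with $\bar\tau$ close to $\tau_0$. The result follows from
$$\alpha^2\tau_0^2=\epsilon_{\rm both}\,\frac{\alpha-\rho}{\alpha-\Gamma_*\rho}=\frac{\epsilon_{\rm both}}{1-(\Gamma_*-1)\mathcal E}.\qquad∎$$
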